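# Profile Strengths Needed in $2^K$ Paired Comparison Designs When Respondents Fill In the Unshown Attributes

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal paired comparison designs for partial profiles code the unshown attributes as zero. We ask which effects can be identified from the mean responses if respondents instead fill in these attributes from an unknown distribution. This distribution may depend on which attributes are shown, but not on their levels. Let $S$ of $K$ two-level attributes be shown, and let up to $t$ attributes interact, $2\le t\le S<K$. For generic parameter values, the effects of $r<t$ attributes are identifiable if and only if $\binom Sr>\binom{K-S}{t-r}$. This is proved for all $K$ and $S$ when $t=3,4$, and for all $(K,S)\ne(2t-1,t)$ for other $t$. With third-order interactions ($t=4$), generic identification of the main effects therefore allows only about $(6K)^{1/3}$ attributes to be hidden. In contrast, $S=4$ generically suffices if one distribution underlies all presentations.

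## 1 Introduction

Partial profiles make a paired comparison easier by describing both alternatives through only $S$ of the $K$ attributes. Optimal designs for such profiles were derived by Graßhoff et al. (2003) and Schwabe et al. (2003) for first-order interactions, and by Nyarko and Schwabe (2019) for second-order interactions. Third-order interactions, which involve four attributes, were treated by Nyarko (2019a,b) and Nyarko and Doku-Amponsah (2022). In Nyarko (2019a) the remaining attributes are left unspecified and receive the level $0$. A profile strength $S\ge4$ then makes all effects identifiable, however large $K$ is.

The level $0$ is an assumption about the respondent. Respondents are known to impute missing levels (Bradlow et al., 2004), and estimated preferences change with the set of attributes that is included (Islam et al., 2007). In a main effects model, an imputed level that is common to both alternatives cancels. With interactions it does not, because the effect of a shown attribute depends on the distribution of the others (see de la Cuesta et al., 2022). The problem disappears if the constant attributes are displayed, as in the designs of Mao and Kessels (2026).

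The closest theoretical work known to us is Pashley et al. (2022). They study one randomized factor in the presence of a second factor with unknown assignment. They name, as a direction for future work, experiments in which different blocks randomize different subsets of $K$ factors.

Here we determine how many attributes must be shown when the imputation is unknown. We obtain a sharp threshold for each order of effects, valid for generic parameter values and, for interaction models other than those of second and third order, apart from one pair $(K,S)$. The main effects are the hardest to identify. We know of no earlier threshold of this kind. Generic identifiability is understood as in Allman et al. (2009). The main proof differentiates a hypothetical family of indistinguishable parameters, an idea that goes back to Terracini (1911).

Section 2 recalls the usual model, and Section 3 adds the imputation. Section 4 contains the thresholds and their consequences for optimal designs, and Section 5 discusses their limits. The proofs are in the Appendix.

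## 2 General Setting

Let $[K]=\{1,\dots,K\}$. For an alternative $\mathbf i\in\{-1,1\}^K$ and $A\subseteq[K]$ put $i_A=\prod_{k\in A}i_k$. Up to a pair effect, the mean utility of $\mathbf i$ is
$$\sum_{1\le|A|\le t}\beta_A\,i_A. \tag{1}$$
We call $\beta_A$ an $|A|$-attribute effect and put $\beta_A=0$ for $|A|>t$. The third-order interactions model is the case $t=4$. Throughout,
$$2\le t\le S<K,\qquad H=K-S.$$

A pair $(\mathbf i,\mathbf j)$ in the design region $\mathcal X^{(S)}$ consists of a set $T$ of $S$ shown attributes and two level combinations on $T$. The symbol $T$ always denotes such a set, and $T^c$ is the set of the $H$ hidden attributes. The response $Y(\mathbf i,\mathbf j)$ is the difference of the two utilities. In the *zero-coded model*,
$$E\,Y(\mathbf i,\mathbf j)=\sum_{\emptyset\ne B\subseteq T}\beta_B\,(i_B-j_B). \tag{2}$$

A design $\xi$ is a probability measure on $\mathcal X^{(S)}$, and $\mathbf M(\xi)$ is its information matrix in model (2). Let $\Gamma$ be the group generated by permuting the attributes and by interchanging the two levels of an attribute. The $\Gamma$-invariant designs $\bar\xi$ are the mixtures of uniform designs on fixed comparison depths, and they include a $D$-optimal design (see Schwabe, 1996). For these designs $\mathbf M(\bar\xi)$ is diagonal, with a common entry $h_r(\bar\xi)$ for all $r$-attribute effects. For $t=4$ the entries are given in Lemmas 1 and 2 of Nyarko (2019a).

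## 3 Interactions Model with Unshown Attributes

Suppose that, when $T$ is shown, the respondent completes each alternative by a random vector $\mathbf U\in\{-1,1\}^{T^c}$ and then evaluates (1). The law $\pi_T$ of $\mathbf U$ is unknown. It is the same for both alternatives and does not depend on the shown levels. The two alternatives may or may not receive the same draw. We call $\pi=(\pi_T)$ a *completion*.

Let $m_{T,C}=E_{\pi_T}U_C$ for $C\subseteq T^c$, so that $m_{T,\emptyset}=1$. Then
$$E\,Y(\mathbf i,\mathbf j)=\sum_{B\subseteq T,\ 1\le|B|\le t}\theta_{T,B}\,(i_B-j_B),\qquad \theta_{T,B}=\sum_{C\subseteq T^c}\beta_{B\cup C}\,m_{T,C}. \tag{3}$$
Model (2) is the special case in which every $\pi_T$ is uniform. Write $\theta(\boldsymbol\beta,\pi)$ for the collection of all $\theta_{T,B}$.

**Lemma 1.** *If $\bar\xi$ is invariant and $\mathbf M(\bar\xi)$ is nonsingular, the mean responses on the support of $\bar\xi$ determine $\theta(\boldsymbol\beta,\pi)$.*

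By (3), no design can determine more. The positive results below therefore apply to the $D$-optimal invariant designs of the zero-coded model, and the negative results apply to every design.

An effect $\beta_B$ is *identifiable* at $\boldsymbol\beta$ within a class of completions if
$$\theta(\boldsymbol\beta',\pi')=\theta(\boldsymbol\beta,\pi)\quad\Longrightarrow\quad\beta'_B=\beta_B$$
for all $\boldsymbol\beta'$ and all $\pi,\pi'$ in the class. A statement holds for *generic* $\boldsymbol\beta$ if it holds outside the zero set of a nonzero polynomial in $\boldsymbol\beta$. This exceptional set does not depend on the completion.

The $t$-attribute effects are always identifiable, since $\theta_{T,B}=\beta_B$ for $|B|=t$. We denote them by $\gamma=(\gamma_A)_{|A|=t}$.

## 4 Identifiability and Optimal Designs

We begin with respondents whose beliefs do not react to the presentation. A completion is *common* if all $\pi_T$ are marginals of one unknown law on $\{-1,1\}^K$. A fixed status quo alternative is an example.

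**Theorem 1.** *Let $(t,K)\ne(2,3)$. For generic $\boldsymbol\beta$, all effects are identifiable within the class of common completions.*

Thus the usual condition $S\ge t$ still suffices in this case. For arbitrary completions the decisive inequality is
$$\binom Sr>\binom{K-S}{t-r}. \tag{4}$$

**Lemma 2.** *If (4) holds for some $r$ with $1\le r\le t-2$, it also holds for $r+1$.*

**Theorem 2.** *If $t\notin\{3,4\}$, assume $(K,S)\ne(2t-1,t)$. For generic $\boldsymbol\beta$ and $1\le r<t$ the following hold.*

(a) *If (4) holds, all effects of $r$ or more attributes are identifiable within the class of all completions.*

(b) *If (4) fails, no effect of $r$ or fewer attributes is identifiable within this class. More precisely, let every $\pi_T$ have full support. Then every sufficiently small change of these effects can be offset by a change of the completion, so that all mean responses stay the same.*

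The left side of (4) counts the $r$-attribute coefficients observed on one set $T$. The right side counts the moments of order $t-r$ that disturb them. Part (a) says that a surplus of one coefficient per set is enough. For $t=2$ the excluded pair $(K,S)=(3,2)$ is a true exception to both theorems (Lemma 3). For $t\ge5$ we have not decided the excluded pair.

**Corollary 1.** *In the third-order interactions model with $4\le S<K$, arbitrary completions and generic $\boldsymbol\beta$,*

- *the third-order interactions are always identifiable;*
- *the second-order interactions are identifiable if and only if $\binom S3>K-S$;*
- *the first-order interactions are identifiable if and only if $S>K/2$;*
- *the main effects are identifiable if and only if $S>\binom{K-S}3$.*

In particular, $S=4$ identifies the whole parameter vector only for $K\le7$. Table 1 gives further values.

**Table 1.** Smallest profile strength $S\ge4$ that gives generic identifiability in the third-order interactions model under arbitrary completions.

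| $K$ | 7 | 8 | 10 | 12 | 15 | 20 | 30 | 50 | 100 |
|---|---|---|---|---|---|---|---|---|---|
| third-order interactions | 4 | 4 | 4 | 4 | 4 | 4 | 4 | 4 | 4 |
| second-order interactions | 4 | 5 | 5 | 5 | 6 | 6 | 7 | 8 | 10 |
| first-order interactions | 4 | 5 | 6 | 7 | 8 | 11 | 16 | 26 | 51 |
| main effects | 4 | 5 | 6 | 8 | 11 | 15 | 24 | 43 | 91 |

An intermediate class consists of the *independent* completions, for which every $\pi_T$ is a product measure. It includes fixed imputed levels that depend on $T$.

**Corollary 2.** *Under the assumption of Theorem 2, the following hold for generic $\boldsymbol\beta$ within the class of independent completions. If $H<\binom S{t-1}$, all effects are identifiable. If $H\ge\sum_{r=1}^{t-1}\binom Sr$, no effect of fewer than $t$ attributes is identifiable.*

For $t=4$ and large $K$, the smallest profile strength that generically identifies all effects is therefore

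- $4$ for common completions;
- about $(6K)^{1/3}$ for independent completions;
- about $K-(6K)^{1/3}$ for arbitrary completions.

We now turn to the cost in information. We work locally at the uniform completion, where model (2) is correct, and assume uncorrelated errors with constant variance. Eliminating the moments as nuisance parameters gives the information matrix $\mathbf I(\xi,\boldsymbol\beta)$ with
$$\delta^\top\mathbf I(\xi,\boldsymbol\beta)\,\delta=\min_v\sum_{(\mathbf i,\mathbf j)}\xi(\mathbf i,\mathbf j)\Bigg(\sum_{\substack{B\subseteq T\\1\le|B|\le t}}\Big(\delta_B+\sum_{\emptyset\ne C\subseteq T^c}\beta_{B\cup C}\,v_{T,C}\Big)(i_B-j_B)\Bigg)^2. \tag{5}$$
Here $T$ is the set shown in the pair $(\mathbf i,\mathbf j)$. The group $\Gamma$ acts on $\boldsymbol\beta$ by signed permutations. We use the Bayesian $D$-criterion for a prior that is uniform over these relabellings,
$$\Psi(\xi)=\frac1{|\Gamma|}\sum_{\sigma\in\Gamma}\log\det\mathbf I(\xi,\sigma\boldsymbol\beta).$$

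**Theorem 3.** *Under the assumption of Theorem 2, let $K\ge t+2$ and $S>\binom H{t-1}$. Let $\gamma$ be generic and $\beta_A=0$ for $1<|A|<t$. Then every invariant design has*
$$\mathbf I(\bar\xi,\boldsymbol\beta)=\operatorname{diag}\big(h_1(\bar\xi)\mathbf Q_1,\dots,h_t(\bar\xi)\mathbf Q_t\big),$$
*where the $\mathbf Q_r$ do not depend on the design and $\mathbf Q_t=\mathbf{Id}$. For $r<t$ the eigenvalues of $\mathbf Q_r$ lie in $(0,1]$ and have mean*
$$1-\binom{H}{t-r}\Big/\binom Sr.$$
*Every invariant design that is $D$-optimal in the zero-coded model maximizes $\Psi$ among all designs.*

At such parameter values the optimal comparison depths and weights stay the same, and the surplus in (4) measures the share of information that is retained. If the intermediate interactions are arbitrary, $h_1(\bar\xi)\mathbf Q_1$ is still an upper bound for the main effects block of $\mathbf I(\bar\xi,\boldsymbol\beta)$. For example, with $t=4$, $K=10$ and $S=6$, an invariant design retains on average at most one third of its information on the main effects.

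## 5 Discussion

Under zero coding, the profile strength only has to reach the number of interacting attributes. Generically this remains true when respondents use one unknown distribution throughout, apart from the case $(t,K)=(2,3)$. It fails when their imputation may vary with the set of attributes shown. Interactions of the highest order are then unaffected, but generic identification of the main effects requires more than half of the attributes to be shown for $t=2$. For $t\ge3$ and large $K$ it requires nearly all of them. If main effects matter and interactions are present, this argues for displaying the constant attributes.

The results have several limits. They concern mean responses in the linear model, and they do not cover imputations that depend on the shown levels. Estimation may be imprecise near the exceptional parameter values, since Theorem 3 gives the mean eigenvalue but no quantitative lower bound for the smallest one. The optimality statement is proved only for vanishing intermediate interactions. Finally, the pair $(K,S)=(2t-1,t)$ remains open for $t\ge5$.

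## Appendix

**Proof of Lemma 1.** Fix $T$ and sum over the pairs that show $T$. For $B,B'\subseteq T$ with $|B|=r$ and $1\le|B|,|B'|\le t$,
$$\sum\bar\xi(\mathbf i,\mathbf j)\,(i_B-j_B)(i_{B'}-j_{B'})=\begin{cases}h_r(\bar\xi)\big/\binom{K-r}{S-r},&B=B',\\[2pt] 0,&B\ne B'.\end{cases} \tag{6}$$
For $B\ne B'$, interchanging the levels of an attribute in $B\triangle B'$ changes the sign of each summand. For $B=B'$, the $\binom{K-r}{S-r}$ sets $T\supseteq B$ contribute equally to $h_r(\bar\xi)$. Since all $h_r(\bar\xi)>0$, the regression functions in (3) are linearly independent on the support pairs that show $T$. ∎

**Proof of Lemma 2.** If $H<t$, then $\binom H{t-r}\le\binom{t-1}{t-r}<\binom t{t-r}\le\binom Sr$ for every $1\le r<t$, so (4) always holds. Let $H\ge t$ and $q=t-r$. Passing from $r$ to $r+1$ multiplies the left side of (4) by $(S-r)/(r+1)\ge q/(r+1)$. It multiplies the right side by $q/(H-q+1)\le q/(r+1)$. ∎

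The proofs of Theorems 1 and 2 proceed downwards through the orders of effects. For $1\le r<t$ and $q=t-r$, define the $\binom Sr\times\binom Hq$ matrix
$$\mathbf G_T=(\gamma_{B\cup C}),\qquad B\subseteq T,\ |B|=r,\qquad C\subseteq T^c,\ |C|=q.$$
Its entries are distinct components of $\gamma$, so it has full rank for generic $\gamma$.

Suppose that $\theta(\boldsymbol\beta,\pi)=\theta(\boldsymbol\beta',\pi')$. Suppose also that all effects of more than $r$ attributes agree, and that all moments of order less than $q$ agree. Both hold automatically for $r=t-1$. Put $\delta_B=\beta_B-\beta'_B$ for $|B|=r$, and $v_{T,C}=m'_{T,C}-m_{T,C}$ for $|C|=q$. Then (3) gives
$$\delta|_T=\mathbf G_Tv_T\qquad\text{for all }T, \tag{7}$$
where $\delta|_T=(\delta_B)_{B\subseteq T}$ and $v_T=(v_{T,C})_C$. If (7) forces $\delta=0$ and $v=0$, we can continue with $r-1$. This is trivially so when $q>H$, because $\mathbf G_T$ then has no columns. Three lemmas deal with the other cases.

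**Lemma 3.** *Let $K=t+1$, so that $S=t$. If $t\ge3$ and $\boldsymbol\beta$ is generic, then $\theta(\boldsymbol\beta,\pi)=\theta(\boldsymbol\beta',\pi')$ implies $\boldsymbol\beta'=\boldsymbol\beta$. If $t=2$ and all $\gamma_A\ne0$, no main effect is identifiable, even within the common completions.*

*Proof.* Write $m_\ell$ for the imputed mean of attribute $\ell$ when it is the hidden one. Put $g_k=\gamma_{[K]\setminus\{k\}}$, assumed nonzero, and $b_{k\ell}=\beta_{[K]\setminus\{k,\ell\}}$. For $r=t-1$, system (7) reads
$$b_{k\ell}-b'_{k\ell}=g_k(m'_\ell-m_\ell)=g_\ell(m'_k-m_k).$$
Its solutions are $m'_\ell=m_\ell+\tau g_\ell$ and $b'_{k\ell}=b_{k\ell}-\tau g_kg_\ell$ with $\tau\in\mathbb R$. For $t=2$ there are no further equations. Taking $m=0$, small $\tau\ne0$ and product laws on $\{-1,1\}^3$ proves the second claim.

Let $t\ge3$. For $B=[K]\setminus\{k,\ell,n\}$ and hidden attribute $\ell$, equation (3) gives
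$$\beta_B-\beta'_B=b'_{kn}m'_\ell-b_{kn}m_\ell=\tau g_kg_\ell g_n\Big(c_{kn}-\frac{m_\ell}{g_\ell}-\tau\Big),\qquad c_{kn}=\frac{b_{kn}}{g_kg_n}.$$
The same equation holds with $k$ and $\ell$ interchanged. If $\tau\neq0$, it follows that $c_{kn}-c_{\ell n}=m_\ell/g_\ell-m_k/g_k$ does not depend on $n$. Since $K\ge4$, this gives $c_{13}-c_{23}=c_{14}-c_{24}$, which is false for generic $\boldsymbol\beta$. Hence $\tau=0$ and all moments agree. Applying (7) successively gives $\boldsymbol\beta'=\boldsymbol\beta$. ∎

**Lemma 4.** *Let $K\ge t+2$ and $q\le H$, and work over a field of characteristic zero. Suppose that all $\gamma_A\ne0$ and that*
$$\gamma_{D\cup\{w,x\}}\,\gamma_{D\cup\{y,z\}}\ne\gamma_{D\cup\{w,z\}}\,\gamma_{D\cup\{x,y\}} \tag{8}$$
*for some $(t-2)$-set $D$ and distinct $w,x,y,z\notin D$. Then every solution of (7) in which $v_{T,C}=v_C$ does not depend on $T$ is zero.*

*Proof.* We use the following theorem of Gottlieb (1966). If $q\le H\le N-q$, the inclusion matrix of the $q$-subsets and the $H$-subsets of an $N$-set has rank $\binom Nq$ over $\mathbb Q$.

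Fix $B$ and put $u_B=\delta_B/\binom Hq$. By (7), the function $C\mapsto\gamma_{B\cup C}v_C-u_B$ sums to zero over the $q$-subsets of every $H$-subset of $[K]\setminus B$. The theorem applies with $N=K-r$, because $t\le S$. Hence
$$\gamma_{B\cup C}\,v_C=u_B\qquad\text{for all disjoint }B,C.$$

If $C$ and $C'$ differ in one element, some $B$ is disjoint from both. So $v_C$ and $v_{C'}$ vanish together, and therefore either all $v_C$ vanish or none does. Suppose that none does. Split $D=B_0\cup C_0$ with $|B_0|=r-1$ and $|C_0|=q-1$. Then $\gamma_{D\cup\{k,\ell\}}=u_{B_0\cup\{k\}}/v_{C_0\cup\{\ell\}}$ for all distinct $k,\ell\notin D$. Both sides of (8) thus equal
$$\frac{u_{B_0\cup\{w\}}\,u_{B_0\cup\{y\}}}{v_{C_0\cup\{x\}}\,v_{C_0\cup\{z\}}},$$
which is a contradiction. So $v=0$, and then $\delta=0$. ∎

The next lemma is the core of the argument. It shows that, under (4), every solution of (7) is of the kind treated in Lemma 4.

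**Lemma 5.** *Let $K\ge t+2$ and $q\le H$, and let (4) hold. If $t\notin\{3,4\}$, assume $(K,S)\ne(2t-1,t)$. Then for generic $\gamma$ the only solution of (7) is $\delta=0$, $v=0$.*

*Proof.* Regard the $\gamma_A$ as indeterminates, and let $\mathbb F=\mathbb R(\gamma)$ be the field of rational functions in them. It suffices to prove the claim over $\mathbb F$, since some maximal minor of the linear system (7) is then a nonzero polynomial. The case $q=1$, $S=t$, $K=2t-1$ is postponed to Step 4.

Let $(\delta,v)$ be a solution over $\mathbb F$. By Lemma 4 it suffices to show, for each fixed $q$-set $C$, that $v_{T,C}$ is the same for all $T\subseteq W=[K]\setminus C$. Put $e=H-q$, so that $|W|=S+e$. If $e=0$ there is only one such $T$, so assume $e\ge1$. Write
$$a=\binom Sr>n=\binom Hq.$$

For $T\subseteq W$, let $L_T$ be the left null space of $\mathbf G_T$ over $\mathbb F$. It has dimension $a-n$. Extend its vectors by zeros so that they are indexed by all $r$-subsets of $W$. A *relation* is a family $(y_T)_{T\subseteq W}$ with $y_T\in L_T$ and $\sum_Ty_T=0$.

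*Step 1: if $(y_T)$ is a relation, so is $(v_{T,C}\,y_T)$.* Fix an $r$-set $B\subseteq W$ and let $\partial=\partial/\partial\gamma_{B\cup C}$. For $T\subseteq W$, the variable $\gamma_{B\cup C}$ occurs in $\mathbf G_T$ exactly when $B\subseteq T$, and then only in position $(B,C)$. Differentiate (7) and multiply on the left by $y_T$. The term $\mathbf G_T\,\partial v_T$ drops out, and we obtain
$$\sum_{B'\subseteq W}y_{T,B'}\,\partial\delta_{B'}=v_{T,C}\,y_{T,B}.$$
This also holds if $B\not\subseteq T$, since then $y_{T,B}=0$. Summing over $T$ makes the left side vanish. Hence $\sum_Tv_{T,C}\,y_{T,B}=0$ for every $B$, as claimed.

*Step 2: a nonzero relation exists.* Every $L_T$ is orthogonal to the nonzero vector $(\gamma_{B\cup C})_{B\subseteq W}$, whose restriction to $T$ is a column of $\mathbf G_T$. So the $\binom{S+e}e$ spaces $L_T$ lie in one space of dimension $\binom{S+e}r-1$. It is therefore enough to show
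$$(a-n)\binom{S+e}e\ge\binom{S+e}r. \tag{9}$$
If $e\ge r$, this is clear from $r\le\min(S,e)$.

Let $e<r$, and put $s=S-r\ge q$ and $b=\binom{s+e}e$. Then $b\ge\binom{q+e}e=n$. Since $a\binom{S+e}e=b\binom{S+e}r$, inequality (9) is equivalent to
$$\frac na+\frac1b\le1.$$
If $s\ge2$, then $a=\binom{s+r}s\ge\binom{s+e+1}s=b\,\frac{s+e+1}{e+1}$ and $b\ge s+e$. Hence
$$\frac na+\frac1b\le\frac{e+1}{s+e+1}+\frac1{s+e}\le1.$$
If $s=1$, then $q=1$, $S=t$, $a=r+1$ and $n=b=e+1$. The required inequality becomes $e(r-e-1)\ge1$. It fails only for $e=r-1$, that is, for $K=2t-1$, which is the postponed case.

*Step 3: $v_{T,C}$ does not depend on $T$.* Choose a nonzero relation whose support $\{T:y_T\ne0\}$ is minimal, and let $T_0$ be in the support. By Step 1, $\big((v_{T,C}-v_{T_0,C})\,y_T\big)$ is a relation with smaller support, so it is zero. Thus $v_{T,C}$ is constant on the support of every minimal relation.

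A nonzero entry $y_{T_0,B}$ must be cancelled by another member of the relation. So the support contains two sets whose intersection has some size $\iota$ with $1\le\iota<S$. In particular $|W|\ge2S-\iota$.

Permutations of $W$, acting also on the indeterminates, map minimal relations to minimal relations. They are transitive on pairs of $S$-subsets of $W$ with intersection size $\iota$. Consequently $v_{T,C}=v_{T',C}$ whenever $T,T'\subseteq W$ and $|T\cap T'|=\iota$.

Now let $T_1,T_2\subseteq W$ with $|T_1\cap T_2|=S-1$. Form $T'$ from the two elements of $T_1\triangle T_2$, together with $\iota-1$ elements of $T_1\cap T_2$ and $S-\iota-1$ elements of $W\setminus(T_1\cup T_2)$. This is possible because $|W|\ge2S-\iota$. Then $|T'\cap T_1|=|T'\cap T_2|=\iota$, so $v_{T_1,C}=v_{T_2,C}$. Any two $S$-subsets of $W$ are connected by such single exchanges, which proves the claim.

*Step 4: the case $q=1$, $S=t$, $K=2t-1$.* By assumption $t\in\{3,4\}$, so $K$ is one of the primes $5$ and $7$. It suffices to find an integer vector $\gamma$ for which (7) has only the zero solution modulo $K$.

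Label the attributes by $\mathbb Z_K$ and choose $\gamma$ invariant under translation. A group of order $K$ acting on a nonzero vector space of characteristic $K$ fixes a nonzero vector. So it is enough to show that all $\mathbf G_T$ have full column rank modulo $K$ and that every translation invariant solution has $\delta=0$. Below, the rows $B=T\setminus\{k\}$ are ordered by increasing $k$, and the columns by increasing $\ell\in T^c$.

For $K=5$, put $\gamma_A=1$ if $A$ consists of three consecutive residues, and $\gamma_A=-1$ otherwise. The two translation classes of sets $T$ are represented by
$$\mathbf G_{234}=\begin{pmatrix}1&-1\\-1&-1\\-1&1\end{pmatrix},\qquad \mathbf G_{134}=\begin{pmatrix}1&1\\1&-1\\-1&1\end{pmatrix}.$$
Both have rank $2$. They give $\delta_{34}+\delta_{23}=0$ and $\delta_{14}+\delta_{13}=0$. For invariant $\delta$, these equations say that $2\delta_B=0$ on each of the two classes of pairs $B$. So $\delta=0$.

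For $K=7$, the triples form five translation classes, represented by $012$, $024$, $014$, $013$ and $023$. Put $\gamma_A=1,1,1,0,-1$ according to the class of the complement of $A$. Let $\delta_1,\dots,\delta_5$ be the values of an invariant $\delta$ on these classes. Then
$$\mathbf G_{3456}=\begin{pmatrix}1&-1&0\\0&1&1\\1&1&-1\\-1&0&1\end{pmatrix},\quad \mathbf G_{0356}=\begin{pmatrix}1&1&1\\1&-1&1\\-1&1&1\\1&1&-1\end{pmatrix},\quad \mathbf G_{0124}=\begin{pmatrix}1&1&1\\0&1&1\\1&1&0\\1&0&1\end{pmatrix}.$$
These matrices have rank $3$ modulo $7$, with left null vectors $(1,-1,2,3)$, $(-1,1,1,1)$ and $(-2,1,1,1)$. They give
$$4\delta_1+2\delta_4-\delta_5=0,\qquad\delta_1+\delta_2+\delta_3=\delta_5,\qquad\delta_1+\delta_2+\delta_3=2\delta_4.$$
Multiplication of the labels by $2$ preserves $\gamma$. It permutes the first three classes cyclically and fixes the last two. So the two remaining classes of sets $T$ also have rank $3$, and they give the first equation with $\delta_2$ and $\delta_3$ in place of $\delta_1$.

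The last two displayed equations yield $\delta_5=2\delta_4$. Hence $\delta_1=\delta_2=\delta_3=0$, and then $\delta_4=\delta_5=0$. ∎

**Proof of Theorem 1.** For $K=t+1$ use Lemma 3. For $K\ge t+2$, the hypotheses of Lemma 4 hold for generic $\gamma$. If both completions are common, $v_{T,C}$ in (7) does not depend on $T$. So (7) has only the zero solution successively for $r=t-1,\dots,1$. ∎

**Proof of Theorem 2.** (a) For $K=t+1$ we have $t\ge3$ by assumption, and Lemma 3 applies. Let $K\ge t+2$. By Lemma 2, inequality (4) holds for all orders from $r$ to $t-1$. Apply Lemma 5, or the trivial case $q>H$, to (7) successively for the orders $t-1,\dots,r$.

(b) By Lemma 2, inequality (4) fails for every order $\rho\le r$. So the matrices $\mathbf G_T$ for these orders generically have full row rank. Let $\boldsymbol\beta'$ agree with $\boldsymbol\beta$ in all effects of more than $r$ attributes. Keep the moments of order less than $t-r$ and of order at least $t$ unchanged. Then all $\theta_{T,B}$ with $|B|>r$ are unchanged.

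Now treat $\rho=r,r-1,\dots,1$ in turn. The coefficients $\theta_{T,B}$ with $|B|=\rho$ involve only moments of order at most $t-\rho$. Those of order $t-\rho$ enter linearly through $\mathbf G_T$. Using a fixed right inverse of $\mathbf G_T$, change these moments so that the coefficients take their original values. The resulting numbers $m'_{T,C}$ tend to $m_{T,C}$ as $\boldsymbol\beta'\to\boldsymbol\beta$. Put
$$\pi'_T(\mathbf u)=\pi_T(\mathbf u)+2^{-H}\sum_{\emptyset\ne C\subseteq T^c}(m'_{T,C}-m_{T,C})\,u_C.$$
Since $\pi_T$ has full support, $\pi'_T$ is a probability distribution for $\boldsymbol\beta'$ close to $\boldsymbol\beta$. Its moments are the $m'_{T,C}$, so $\theta(\boldsymbol\beta',\pi')=\theta(\boldsymbol\beta,\pi)$. ∎

**Proof of Corollary 1.** Take $t=4$ in Theorem 2, and note that $\binom S2>\binom{K-S}2$ is equivalent to $S>K-S$. ∎

**Proof of Corollary 2.** Let $H<\binom S{t-1}$. For $K=t+1$ use Lemma 3. Otherwise, Lemma 5 with $r=t-1$ shows that $\pi$ and $\pi'$ have the same first moments. Being product measures, they coincide. Then (7) gives $\boldsymbol\beta'=\boldsymbol\beta$.

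Let $H\ge\sum_{r=1}^{t-1}\binom Sr$, and parametrize $\pi_T$ by its vector of means. At the uniform law, the Jacobian of $(\theta_{T,B})_{1\le|B|<t}$ with respect to these means is $(\beta_{B\cup\{\ell\}})_{B,\ell}$. Its entries are distinct components of $\boldsymbol\beta$, so it generically has full row rank. By the implicit function theorem, every small change of the effects of fewer than $t$ attributes can be offset by changing the means, separately for each $T$. ∎

**Proof of Theorem 3.** For nonempty disjoint $B$ and $C$, we have $\beta_{B\cup C}=0$ unless $|B|+|C|=t$. By (6), the minimization in (5) therefore splits over the sets $T$ and the orders $r$ when the design is invariant. This gives the block form, with $\mathbf Q_t=\mathbf{Id}$ and, for $r<t$,
$$\delta^\top\mathbf Q_r\,\delta=\binom{K-r}{S-r}^{-1}\sum_T\big\|(\mathbf{Id}-\mathbf P_T)\,\delta|_T\big\|^2.$$
Here $\mathbf P_T$ is the orthogonal projection onto the column space of $\mathbf G_T$, and $\mathbf P_T=0$ if $t-r>H$.

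Each $r$-set lies in $\binom{K-r}{S-r}$ sets $T$, so $\mathbf Q_r\le\mathbf{Id}$. Lemmas 2 and 5 show that $\mathbf Q_r$ is positive definite. Its trace is
$$\binom{K-r}{S-r}^{-1}\binom KS\left(\binom Sr-\binom H{t-r}\right)=\binom Kr\left(1-\binom H{t-r}\Big/\binom Sr\right),$$
which gives the mean eigenvalue.

By (5), $\mathbf I(\xi,\boldsymbol\beta)$ is concave in $\xi$ in the Loewner order, so $\Psi$ is concave. For $\sigma\in\Gamma$, the matrix $\mathbf I(\sigma\xi,\sigma\boldsymbol\beta)$ arises from $\mathbf I(\xi,\boldsymbol\beta)$ by conjugation with a signed permutation matrix. So $\Psi$ is $\Gamma$-invariant, and averaging a design over $\Gamma$ does not decrease $\Psi$. For invariant designs,
$$\Psi(\bar\xi)=\log\det\mathbf I(\bar\xi,\boldsymbol\beta)=\log\det\mathbf M(\bar\xi)+\sum_{r=1}^t\log\det\mathbf Q_r.$$
The last sum is finite and does not depend on the design, which proves the optimality claim.

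Finally, the bound stated after the theorem follows by taking $\delta$ supported on the main effects and restricting the minimum in (5) to moments of order $t-1$. These moments enter only the terms with $|B|=1$, and only through $\gamma$. ∎
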